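# SCALAR REFORMULATIONS OF VECTOR DC-CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a constraint $h_1(x)-h_2(x)\notin-\operatorname{int}Y_+$, given by two continuous, everywhere defined, cone-convex mappings on a Banach space $X$, can be replaced by one scalar DC-inequality, or at least by a convex and a reverse convex constraint with finitely many auxiliary variables. For the positive cone of $C(K)$, with $K$ compact metrizable, the first reformulation is possible for all constraints on all Banach spaces exactly when $K$ is finite, and the second exactly when $K$ is countable. For a fixed $X$, each is possible for all constraints and all cones exactly when $X$ has an equivalent locally uniformly rotund norm.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, with $Y$ ordered by a closed convex cone $Y_+$ having nonempty interior. Our subject is the feasible set of the problem

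$$(\mathcal P)\qquad \inf\{f_1(x)-f_2(x):\ h_1(x)-h_2(x)\notin-\operatorname{int}Y_+\},$$

where $f_1,f_2$ are convex and $h_1,h_2:X\to Y$ are continuous and $Y_+$-convex. Laghdir [8] studies $(\mathcal P)$ by introducing an auxiliary variable $y\in Y$ subject to the convex constraint $h_2(x)-y\in-Y_+$ and the reverse convex constraint $h_1(x)-y\notin-\operatorname{int}Y_+$. That paper ends with the special case $Y=\mathbb R$.

This raises two questions. Is the vector constraint really more general than the scalar one? And can the auxiliary variable always be taken in a finite-dimensional space?

Several sufficient conditions are known. Every closed subset of a Hilbert space is described by one DC-inequality. This goes back to Asplund [1] and underlies the representations of Thach [13] and Thach and Konno [14]. A formula of Cepedello Boiso [2] extends it to spaces with a locally uniformly rotund (LUR) norm. On the side of the cone, Veselý and Zajíček [15] compare convex operators with delta-convex mappings, and Dolgopolik [5] reduces DC matrix inequalities to scalar ones through the largest eigenvalue.

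Our purpose is to obtain necessary conditions, which to our knowledge have not been given. We prove the following.

- Let $Y=C(K)$ with $K$ compact metrizable. All constraints on all Banach spaces reduce to a scalar one if and only if $K$ is finite. Finitely many auxiliary variables always suffice if and only if $K$ is countable, and then two suffice.
- More generally, the scalar reduction always holds for a cone with a bounded base. For a normal cone which is not regular, it fails on a suitable Banach space, even locally. We do not decide the remaining cones.
- For a fixed $X$, each of the two reductions holds for all constraints and all cones if and only if $X$ has an equivalent LUR norm.

The closest predecessors of the last result are the characterizations of LUR renormability by Moltó, Orihuela and Troyanski [9], Raja [11], and Orihuela and Troyanski [10]. They use slices or families of convex functions attached to $\sigma$-discrete families of sets. We borrow from them the use of Stone's theorem. Here the norm is obtained from a finite-dimensional lifting of a single closed set.

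Section 2 fixes the terminology. Section 3 identifies the sets that can be described with finitely many auxiliary variables. Section 4 deals with the cone, and Section 5 with the space $X$.

## 2. Definitions and notations

All spaces are real Banach spaces, $\mathbb B_X$ is the closed unit ball of $X$, and $\mathbb N=\{1,2,\dots\}$. The cone $Y_+\neq Y$ is closed and convex, and we fix $e\in\operatorname{int}Y_+$. We write $y\le y'$ when $y'-y\in Y_+$. With $Y_+^*$ denoting the dual cone, the set

$$B:=\{y^*\in Y_+^*:\langle y^*,e\rangle=1\}$$

is nonempty and weak$^*$ compact. By the separation theorem,

$$y\notin-\operatorname{int}Y_+\iff\max_{y^*\in B}\langle y^*,y\rangle\ge0.\tag{2.1}$$

The cone $Y_+$ is called

- *well-based* (it has a bounded base) if some $y_0^*\in Y^*$ satisfies $\|y\|\le\langle y_0^*,y\rangle$ on $Y_+$;
- *normal* if, for some constant $\kappa$, $0\le y\le y'$ implies $\|y\|\le\kappa\|y'\|$;
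- *regular* if every increasing sequence that is bounded above in the order converges in norm.

A *$Y_+$-constraint on $X$* is a pair of continuous $Y_+$-convex mappings $h_1,h_2:X\to Y$. The value $+\infty$ is not allowed. Its *feasible set* is the closed set

$$\{x\in X:h_1(x)-h_2(x)\notin-\operatorname{int}Y_+\}.$$

The condition of [8] that $h_1(a)\in-\operatorname{int}Y_+$ for some $a$ can always be arranged by subtracting the same vector from $h_1$ and $h_2$.

We call a set $C\subset X$ *scalar* if

$$C=\{x:g_1(x)-g_2(x)\ge0\}$$

for some continuous convex $g_1,g_2:X\to\mathbb R$. Preimages of scalar sets under continuous affine mappings are scalar.

We call $C$ *$m$-liftable* if there are a closed convex set $A$ and an open convex set $S$ in $X\times\mathbb R^m$ such that

$$C=\{x:\ (x,z)\in A\setminus S\text{ for some }z\in\mathbb R^m\},$$

and *liftable* if this holds for some $m$. A scalar set is $1$-liftable by the transformation of [8]: take

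$$A=\{(x,z):g_2(x)\le z\},\qquad S=\{(x,z):g_1(x)<z\}.\tag{2.2}$$

A norm is *LUR* if $\|x\|=\|x_k\|=1$ and $\|x+x_k\|\to2$ imply $x_k\to x$. Equivalently (see [4, Chapter II]), for arbitrary $x$ and $(x_k)$,

$$2\|x\|^2+2\|x_k\|^2-\|x+x_k\|^2\to0\ \Longrightarrow\ x_k\to x.\tag{2.3}$$

## 3. Reverse convex liftings with finitely many auxiliary variables

Let $\mathcal U(X)$ be the family of complements of scalar subsets of $X$.

**Lemma 3.1.**

(i) *$\mathcal U(X)$ contains the open convex sets and the complements of closed convex sets. It is stable under finite intersections and countable unions.*

(ii) *Each member of $\mathcal U(X)$ has the form $\{g_1<g_2\}$ with $g_1,g_2$ nonnegative, convex and Lipschitz.*

*Proof.* Let $\mathcal U_0$ be the family of sets of the form in (ii). We first prove (i) for $\mathcal U_0$.

Constant functions give $\emptyset$ and $X$. An open convex set $S\ni a$ equals $\{x:p(x-a)<1\}$, where $p$ is the Minkowski functional of $S-a$. The complement of a nonempty closed convex set $A$ is $\{0<d_A\}$. Next,

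$$\{g_1<g_2\}\cap\{g_1'<g_2'\}=\{\max(g_1+g_2',\,g_1'+g_2)<g_2+g_2'\},$$

$$\bigcup_j\{g_{1,j}<g_{2,j}\}=\Big\{\sum_jc_jg_{1,j}<\sum_jc_j\max(g_{1,j},g_{2,j})\Big\},$$

where the $c_j>0$ are chosen so that the Lipschitz constants and the values at $0$ of the terms are summable.

Finally, for any continuous convex $g_1,g_2$,

$$\{g_1<g_2\}=\bigcup_{q\in\mathbb Q}\big(\{g_1<q\}\cap\{g_2>q\}\big)\in\mathcal U_0.$$

Hence $\mathcal U(X)=\mathcal U_0$. $\square$

**Proposition 3.1.** *For $C\subset X$ the following are equivalent:*

(i) *$C$ is liftable;*

(ii) *$C$ is a countable union of scalar sets;*

(iii) *$C$ is $2$-liftable.*

*Proof.* (i)$\Rightarrow$(ii). Let $C=\pi(A\setminus S)$, where $\pi:X\times\mathbb R^m\to X$ is the projection. Since $A$ is the union of the sets $A\cap(X\times[-k,k]^m)$, it suffices to show that $C$ is scalar when $A\subset X\times[-k,k]^m$. In that case $\pi$ maps closed subsets of $A$ onto closed sets.

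Write $A_x,S_x\subset\mathbb R^m$ for the fibres over $x$. Let $W$ run through the countably many finite unions of bounded open boxes with rational vertices, including $W=\emptyset$. A point $x$ lies outside $C$ exactly when $A_x\subset S_x$. Since $A_x$ is compact and $S_x$ is open,

$$X\setminus C=\bigcup_W\big(\{x:\overline W\subset S_x\}\cap\{x:A_x\subset W\}\big).$$

The set $\{x:\overline W\subset S_x\}$ is convex, and it is open because $\overline W$ is compact. The set $\mathbb R^m\setminus W$ is a finite union of closed convex sets $F_i$. Thus $\{x:A_x\subset W\}$ is the intersection of the complements of the finitely many closed convex sets $\pi(A\cap(X\times F_i))$. Lemma 3.1 gives $X\setminus C\in\mathcal U(X)$.

(ii)$\Rightarrow$(iii). Let $C=\bigcup_{k\in\mathbb N}C_k$ with $C_k$ scalar, and put $D:=\bigcup_kC_k\times\{k\}$. The complement of $D$ in $X\times\mathbb R$ is

$$\big(X\times(\mathbb R\setminus\mathbb N)\big)\cup\bigcup_k\big((X\setminus C_k)\times(k-1,k+1)\big).$$

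So $D$ is scalar by Lemma 3.1. Applying (2.2) to $D$ gives a lifting of $C$ in $X\times\mathbb R^2$.

(iii)$\Rightarrow$(i) is trivial. $\square$

## 4. Conditions associated with the ordering cone

The counterexamples of this section come from one space. Fix an uncountable set $\Gamma$. Let $Z$ be the Banach space of bounded families $x=(x_\gamma)_{\gamma\in\Gamma}$ in $C[0,1]$ whose support $\{\gamma:x_\gamma\ne0\}$ is countable, with the norm

$$\|x\|:=\sup_\gamma\max_{t\in[0,1]}|x_\gamma(t)|.$$

Let $p_n$ be the $n$-th prime, and put

$$K_n:=\{j/p_n:0<j<p_n\},\qquad q_n(x):=\sup_\gamma\max_{t\in K_n}|x_\gamma(t)|,\qquad Z_n:=\{x:q_n(x)=0\}.$$

The finite sets $K_n$ are pairwise disjoint, and each point of $[0,1]$ is within $1/p_n$ of $K_n$. By the continuity of a single $x_\gamma$ whose norm is close to $\|x\|$, the seminorms $q_n$ satisfy

$$q_n(x)\le\|x\|,\qquad q_n(x)\to\|x\|\qquad(x\in Z).\tag{4.1}$$

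Let $\Omega$ be the set of nonzero $x\in Z$ for which some $x_\gamma$ is the constant function $\|x\|$. For $x\in\Omega$ we have $q_n(x)=\|x\|$ for all $n$. In particular, $\Omega$ meets none of the subspaces $Z_n$.

The next lemma shows that no scalar set separates these subspaces from $\Omega$. Its first step adapts the argument, going back to Day [3], that $\ell_\infty(\Gamma)$ has no equivalent strictly convex norm (see [4, Section II.7]).

**Lemma 4.1.** *Let $r>0$. If a scalar set $D\subset Z$ contains $Z_n\cap r\mathbb B_Z$ for every $n$, then $D$ meets $\Omega\cap r\mathbb B_Z$.*

*Proof.* By Lemma 3.1, $D=\{g_2\le g_1\}$ with $g_1,g_2$ convex and Lipschitz. For countable $\Lambda\subset\Gamma$ put

$$Q(\Lambda):=\{x\in r\mathbb B_Z:x_\gamma=0\text{ for }\gamma\in\Lambda\},\qquad M(\Lambda):=\sup_{Q(\Lambda)}g_1.$$

The number $M(\Lambda)$ is finite, is at least $g_1(0)$, and does not increase when $\Lambda$ grows. Taking the union of a minimizing sequence, we find a countable $\Lambda_0$ and a number $M$ such that $M(\Lambda)=M$ for every countable $\Lambda\supset\Lambda_0$.

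We can therefore choose inductively $u^k\in Q(\Lambda_0)$ with pairwise disjoint supports and $g_1(u^k)>M-1/k$. Take $\gamma_0$ outside $\Lambda_0$ and outside all these supports. Let $u$ agree with $u^k$ on the support of $u^k$ for every $k$, let $u_{\gamma_0}\equiv r$, and let $u_\gamma=0$ otherwise. Then $u\in\Omega\cap Q(\Lambda_0)$.

Each component of $2u^k-u$ is $\pm u_\gamma$, so $2u^k-u\in Q(\Lambda_0)$. By convexity,

$$M-\tfrac1k<g_1(u^k)\le\tfrac12g_1(u)+\tfrac12g_1(2u^k-u)\le\tfrac12g_1(u)+\tfrac12M.$$

Letting $k\to\infty$ gives $g_1(u)=M$.

Now fix $m$. Choose continuous functions $\beta_1,\dots,\beta_m:[0,1]\to[0,1]$ with disjoint supports and $\beta_n=1$ on $K_n$. The points

$$z^n:=\big((1-\beta_n)u_\gamma\big)_{\gamma\in\Gamma}\qquad(1\le n\le m)$$

belong to $Z_n\cap Q(\Lambda_0)\subset D$. Hence $g_2(z^n)\le g_1(z^n)\le M$. Their arithmetic mean $v^m$ satisfies $g_2(v^m)\le M$ and $\|u-v^m\|\le r/m$. Letting $m\to\infty$, we get $g_2(u)\le M=g_1(u)$. Thus $u\in D$. $\square$

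Part (i) of the next result is the usual control function argument (compare [15] and [5, Theorem 3]). The new assertion is (ii).

**Proposition 4.1.**

(i) *If $Y_+$ is well-based, every $Y_+$-constraint on every Banach space has a scalar feasible set.*

(ii) *If $Y_+$ is normal and not regular, there is a $Y_+$-constraint on $Z$, with $h_1,h_2$ Lipschitz and positively homogeneous, whose feasible set agrees with no scalar set on any neighborhood of $0$.*

*Proof.* (i) Since $B$ is bounded, a large multiple $z^*$ of $y_0^*$ satisfies $z^*-y^*\in Y_+^*$ for all $y^*\in B$. Put $g_2:=z^*\circ h_2$ and

$$g_1:=g_2+\max_{y^*\in B}\langle y^*,h_1-h_2\rangle=\max_{y^*\in B}\big(y^*\circ h_1+(z^*-y^*)\circ h_2\big).$$

Both functions are continuous and convex. By (2.1), the feasible set is $\{g_1\ge g_2\}$.

(ii) There is an increasing sequence, bounded above, which is not Cauchy. Taking its increments over suitable disjoint intervals of indices and rescaling, we obtain $y_n\in Y_+$ such that

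$$\inf_n\|y_n\|>0,\qquad\sum_{n\le N}y_n\le e\quad\text{for all }N.$$

By normality there is $\varepsilon\in(0,1)$ such that $y_n\not\le\varepsilon e$ for every $n$.

For a finitely supported real sequence $a$ we have $-\|a\|_\infty e\le\sum a_ny_n\le\|a\|_\infty e$. By normality again, $a\mapsto\sum a_ny_n$ extends to a bounded operator from $c_0$ to $Y$. In view of (4.1), the mappings

$$h_1(x):=(1-\varepsilon)\|x\|e,\qquad h_2(x):=\|x\|e-\sum_n\big(\|x\|-q_n(x)\big)y_n$$

are well defined, Lipschitz and positively homogeneous. Clearly $h_1$ is $Y_+$-convex. So is $h_2$, because $Y_+$ is closed and $h_2$ is the pointwise limit of the $Y_+$-convex mappings

$$x\mapsto\|x\|\Big(e-\sum_{n\le N}y_n\Big)+\sum_{n\le N}q_n(x)y_n.$$

If $x\in\Omega$, then $h_2(x)-h_1(x)=\varepsilon\|x\|e\in\operatorname{int}Y_+$, so $x$ is infeasible. The point $0$ is feasible. If $0\ne x\in Z_n$, then

$$h_2(x)-h_1(x)\le\|x\|(\varepsilon e-y_n).$$

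The right-hand side is not in $Y_+$, so neither is the left-hand side, and $x$ is feasible. Thus the feasible set contains every $Z_n$ and misses $\Omega$. Lemma 4.1 completes the proof. $\square$

For the cones of semi-infinite programming we can now answer both questions completely.

**Proposition 4.2.** *Let $K$ be a nonempty compact metrizable space, let $Y=C(K)$, and let $Y_+$ be the cone of nonnegative functions.*

(i) *Every $Y_+$-constraint on every Banach space has a scalar feasible set if and only if $K$ is finite.*

(ii) *Every $Y_+$-constraint on every Banach space has a liftable feasible set if and only if $K$ is countable.*

*Proof.* (i) If $K$ is finite, $Y_+$ is well-based. If $K$ is infinite, there is a sequence of nonnegative functions of norm one with disjoint supports. Its partial sums show that the normal cone $Y_+$ is not regular. Apply Proposition 4.1.

(ii) The feasible set is

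$$\bigcup_{t\in K}\{x:h_1(x)(t)-h_2(x)(t)\ge0\}.$$

If $K$ is countable, this set is liftable by Proposition 3.1.

Suppose that $K$ is uncountable. Let $\Delta:=(\mathbb N\cup\{\infty\})^{\mathbb N}$, where $\mathbb N\cup\{\infty\}$ is the one-point compactification of $\mathbb N$. The space $\Delta$ is homeomorphic to the Cantor set, so we may regard it as a closed subset of $K$ (see [7, Sections 6 and 7]). By the Borsuk–Dugundji theorem [6], there is a linear extension operator $E:C(\Delta)\to C(K)$ such that $Ef$ takes its values in the convex hull of $f(\Delta)$. In particular, $E$ is positive and $\min_KEf=\min_\Delta f$.

Put $q_\infty:=\|\cdot\|$ on $Z$. Let $X:=\ell_1(Z)$ and, for $x=(x^j)\in X$, define

$$h(x)(\nu):=\sum_jq_{\nu_j}(x^j)\qquad(\nu=(\nu_j)\in\Delta).$$

By (4.1) this is a uniformly convergent series of continuous functions of $\nu$. The mapping $h:X\to C(\Delta)$ is $1$-Lipschitz and convex for the pointwise order. The constraint $h_1:=0$, $h_2:=E\circ h$ has the feasible set

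$$C=\{x:\min_\Delta h(x)=0\}=\Big\{x:\ x^j\in\bigcup_nZ_n\text{ for every }j\Big\}.$$

Assume that $C$ is liftable. By Proposition 3.1 and Baire's theorem, there are a scalar set $C'\subset C$, a point $a\in C$ and $r>0$ such that $C\cap(a+r\mathbb B_X)\subset C'$. The finite truncations of $a$ lie in $C$ and converge to $a$. After reducing $r$, we may therefore assume that $a^j=0$ for some $j$.

For $z\in Z$, let $\alpha(z)$ be the sequence $a$ with its $j$-th term replaced by $z$. Then $D:=\alpha^{-1}(C')$ is scalar and

$$D\cap r\mathbb B_Z=\bigcup_n(Z_n\cap r\mathbb B_Z).$$

This contradicts Lemma 4.1. $\square$

**Remark 4.1.** The proof of Proposition 4.2(i) works for every compact Hausdorff $K$. Proposition 4.1 also shows that the cone of positive operators on a Hilbert space always permits the scalar reduction exactly when the Hilbert space is finite-dimensional. In infinite dimension, use a strictly increasing sequence of orthogonal projections. By contrast, the Lorentz cone $\{(t,u):\|u\|\le t\}$ is well-based in every dimension.

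Proposition 4.1 does not cover nonnormal cones, or regular cones without a bounded base. An example of the latter is $\{(t,u)\in\mathbb R\times\ell_2:\|u^-\|_2\le t\}$. We leave these cases open.

## 5. Necessary and sufficient conditions associated with the space $X$

We now fix $X$ and let the cone vary. Three lemmas are needed.

**Lemma 5.1.** *Every nonempty closed set $C\subset X$ is the feasible set of a constraint with values in $\ell_\infty(C)$, ordered pointwise.*

*Proof.* Take $h_1:=0$ and

$$h_2(x):=\Big(\frac{\|x-a\|}{1+\|a\|}\Big)_{a\in C}.$$

This mapping into $\ell_\infty(C)$ is $1$-Lipschitz and has convex coordinates. A point $x$ is feasible exactly when $\|x-a_k\|/(1+\|a_k\|)\to0$ for some sequence $(a_k)$ in $C$. Such a sequence is bounded, and hence converges to $x$. So $x$ is feasible exactly when $x\in C$. $\square$

**Lemma 5.2.** *Every Banach space $H\ne\{0\}$ contains a nonempty closed set $T\subset\mathbb B_H$ with the following property: if $T$ is scalar, then $H$ has an equivalent LUR norm.*

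*Proof.* Stone's theorem [12] states that every open cover of a metric space has a $\sigma$-discrete open refinement. Thus the cover of $H$ by open balls of radius $1/n$ has an open refinement $\bigcup_{l\in\mathbb N}\mathcal V_{n,l}$ in which each family $\mathcal V_{n,l}$ is pairwise disjoint. Enumerate as $(V_j)$ the bounded open sets

$$\Big(\bigcup\mathcal V_{n,l}\Big)\cap\{x:\|x\|<k\}\qquad(n,l,k\in\mathbb N).$$

A segment contained in $\bigcup\mathcal V_{n,l}$ is connected, so it lies in one member of $\mathcal V_{n,l}$. Consequently:

$(*)$ For every $x\in H$ and $\varepsilon>0$ there is $j$ such that $x\in V_j$ and every segment contained in $V_j$ has length less than $\varepsilon$.

Choose pairwise disjoint open balls $W_j\subset\mathbb B_H$ and mappings $\alpha_j(x)=b_j+\rho_jx$, with $\rho_j>0$, such that $\alpha_j(V_j)\subset W_j$. Put

$$T:=\mathbb B_H\setminus\bigcup_j\alpha_j(V_j).$$

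This set is closed and contains the unit sphere.

Suppose that $T$ is scalar. By Lemma 3.1,

$$V_j=\alpha_j^{-1}(W_j\setminus T)=\{g_{1,j}<g_{2,j}\}$$

with $g_{i,j}$ nonnegative, convex and Lipschitz. After multiplying each pair by a positive constant, we may assume that $g_{i,j}$ is $1$-Lipschitz and $g_{i,j}(0)\le1$. Define

$$\varphi:=\sum_j2^{-j}(g_{1,j}^2+g_{2,j}^2),\qquad\psi(x):=\|x\|^2+\varphi(x)+\varphi(-x).$$

The function $\psi$ is even, convex, coercive, and Lipschitz on bounded sets. Hence $\{\psi\le\psi(0)+1\}$ is the unit ball of an equivalent norm $|\cdot|$, and $\psi=\psi(0)+1$ on its unit sphere. We show that this norm is LUR.

Let $|x|=|x_k|=1$ and $|m_k|\to1$, where $m_k:=(x+x_k)/2$. Since $m_k-m_k/|m_k|\to0$, we have

$$\tfrac12\psi(x)+\tfrac12\psi(x_k)-\psi(m_k)\to0.$$

All summands of $\psi$ are convex. Therefore each $g=g_{i,j}$ satisfies

$$\tfrac14\big(g(x)-g(x_k)\big)^2\le\tfrac12g(x)^2+\tfrac12g(x_k)^2-g(m_k)^2\to0.$$

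It follows that $g(x_k)\to g(x)$, and then that $g(m_k)\to g(x)$.

Put $\mu_k:=\max(g(x),g(x_k))$. If $w\in[x,x_k]$, then also $2m_k-w\in[x,x_k]$, and convexity gives

$$2g(m_k)-\mu_k\le g(w)\le\mu_k.$$

Thus $\sup_{w\in[x,x_k]}|g(w)-g(x)|\to0$. In particular, if $x\in V_j$, then $[x,x_k]\subset V_j$ for all large $k$. By $(*)$, $x_k\to x$. $\square$

To pass from scalar sets to liftable ones, we place copies of $T$ near every point of a single closed set.

**Lemma 5.3.** *Let $T\subset\mathbb B_H$ be nonempty and closed. There is a nonempty closed set $C\subset H\times\mathbb R$ such that every open set meeting $C$ contains a set $(a+r\mathbb B_H)\times\{t\}$, with $r>0$, whose intersection with $C$ is $(a+rT)\times\{t\}$.*

*Proof.* For finite $s\subset\mathbb N$ put $t_s:=\sum_{k\in s}3^{-k}$, and let $\max\emptyset:=0$. We define closed sets $T_s\subset H$ recursively, starting with $T_\emptyset:=T$. For $k>\max s$, choose a maximal subset $N_{s,k}$ of $T_s$ whose points have mutual distances at least $3\cdot2^{-k}$, and put

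$$T_{s\cup\{k\}}:=\bigcup_{a\in N_{s,k}}(a+2^{-k}T).$$

The balls $a+2^{-k}\mathbb B_H$, $a\in N_{s,k}$, have mutual distances at least $2^{-k}$. So $T_{s\cup\{k\}}$ is closed, and it meets each of these balls exactly in $a+2^{-k}T$.

Let $C$ be the closure of $\bigcup_sT_s\times\{t_s\}$. We claim that

$$C\cap(H\times\{t_s\})=T_s\times\{t_s\}\quad\text{for every }s.\tag{5.1}$$

If $s$ and $s'$ first differ at the integer $i$, then $|t_s-t_{s'}|\ge3^{-i}/2$. Hence, if $l\ge\max s$ and $|t_s-t_{s'}|<3^{-l}/2$, then $s'\cap[1,l]=s$. The recursion then gives $T_{s'}\subset T_s+2^{-l}\mathbb B_H$. Since $l$ can be arbitrarily large and $T_s$ is closed, (5.1) follows.

An open set $G$ meeting $C$ contains a point $(b,t_s)$ with $b\in T_s$. For each $k>\max s$, maximality provides $a\in N_{s,k}$ with $\|a-b\|<3\cdot2^{-k}$. For large $k$, the set $(a+2^{-k}\mathbb B_H)\times\{t_{s\cup\{k\}}\}$ lies in $G$. By (5.1), it has the required intersection with $C$. $\square$

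**Proposition 5.1.** *For a Banach space $X$ the following are equivalent:*

(i) *$X$ has an equivalent LUR norm;*

(ii) *every closed subset of $X$ is scalar;*

(iii) *for every $(Y,Y_+)$, every $Y_+$-constraint on $X$ has a scalar feasible set;*

(iv) *for every $(Y,Y_+)$, every $Y_+$-constraint on $X$ has a liftable feasible set.*

*Proof.* (i)$\Rightarrow$(ii). We use the formula of [2]. Let $\|\cdot\|$ be LUR and let $C$ be closed and nonempty. Put

$$g_1(x):=\sup_{a\in C}\big(\|x+a\|^2-2\|a\|^2\big),\qquad g_2(x):=2\|x\|^2.$$

The function $g_1$ is convex and $g_1\le g_2$, so it is continuous. Moreover,

$$g_2(x)-g_1(x)=\inf_{a\in C}\big(2\|x\|^2+2\|a\|^2-\|x+a\|^2\big).$$

By (2.3), this nonnegative number vanishes exactly when $x\in C$. Hence $C=\{g_1\ge g_2\}$.

(ii)$\Rightarrow$(iii) holds because feasible sets are closed, and (iii)$\Rightarrow$(iv) follows from (2.2).

(iv)$\Rightarrow$(i). We may assume that $\dim X\ge2$ and identify $X$ with $H\times\mathbb R$, where $H$ is a closed hyperplane. Take $T$ from Lemma 5.2 and then $C$ from Lemma 5.3. By Lemma 5.1 and (iv), $C$ is liftable.

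Proposition 3.1 and Baire's theorem give a scalar set $C'\subset C$ and an open set $G$ with $\emptyset\ne C\cap G\subset C'$. Choose $a,r,t$ for this $G$ as in Lemma 5.3. Then

$$T=\mathbb B_H\cap\{x\in H:(a+rx,t)\in C'\},$$

so $T$ is scalar by Lemma 3.1. By Lemma 5.2, $H$ has an equivalent LUR norm $|\cdot|$. In view of (2.3), $(x,\tau)\mapsto(|x|^2+\tau^2)^{1/2}$ is an equivalent LUR norm on $X$. $\square$

**Remark 5.1.** Separable spaces and reflexive spaces have equivalent LUR norms, whereas $\ell_\infty$ does not, and hence neither does $L^\infty[0,1]$ (see [4, Chapters II and VII]). On a separable or reflexive space, every problem $(\mathcal P)$ can therefore be written with one scalar DC-constraint. On $\ell_\infty$ and $L^\infty[0,1]$ there are problems $(\mathcal P)$ whose feasible sets have no lifting with finitely many auxiliary variables. For these, the infinite-dimensional auxiliary variable of [8] cannot be avoided.
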